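# Symmetric finite-range biases cannot delay clustering beyond the rigidity threshold in random hypergraph bicoloring at large $k$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The clustering transition of a random constraint satisfaction problem can be displaced by giving unequal weights to its solutions. We bound this displacement for the bicoloring of random $k$-uniform hypergraphs. Fix $\gamma>1$, let $k$ be large enough, and let the density of constraints be at least $\frac{2^{k-1}}{k}(\ln k+\ln\ln k+\gamma)$. We prove that every spin-flip symmetric bias, of any range independent of the system size, then has long-range point-to-set correlations for some local observable. For symmetric biases that factorize over the hyperedges, we prove the same bound for the tree reconstruction threshold. This removes the term of order $\sqrt{\ln k}$ from the bound of Budzynski, Ricci-Tersenghi and Semerjian. The new bound agrees to third order with the rigidity threshold of the uniform measure.

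## I. Introduction

Random Constraint Satisfaction Problems undergo several phase transitions as the number $\alpha$ of constraints per variable grows. At the clustering, or dynamic, threshold $\alpha_{\rm d}$, the variables far from a given site begin to carry information about it [1]. This transition is tied to a reconstruction problem on trees [2] and to the slowing down of reversible dynamics [3].

We consider the bicoloring of $k$-uniform hypergraphs, where the relevant scale at large $k$ is
$$\alpha_\gamma=\frac{2^{k-1}}{k}\,(\ln k+\ln\ln k+\gamma).\tag{1}$$
For the uniform measure over solutions, the leading order of $\alpha_{\rm d}$ was established in [4]. Typical solutions acquire frozen variables at the rigidity threshold [5], which lies at $\gamma=1+o(1)$. A cavity computation places $\alpha_{\rm d}$ slightly lower, at $\gamma\approx0.871$ [6]. Related rigorous results are known for graph coloring [7] and for $k$-SAT [8].

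These thresholds depend on the measure. Suitable weights are predicted to move the rigidity transition very far [9]. Budzynski, Ricci-Tersenghi and Semerjian [10] found that weights on the hyperedges also delay clustering for $k=4,5,6$. For the best threshold reachable with such weights they obtained
$$\alpha'_{\rm opt}(k)\le\frac{2^{k-1}}{k}\Big(\ln k+\sqrt{2\ln2}\,\sqrt{\ln k}+O(\ln\ln k)\Big).\tag{2}$$
They asked whether the gain of order $\sqrt{\ln k}$ is real, and what interactions of longer range can achieve.

The closest later work is by Budzynski and Semerjian [11]. By non-rigorous methods they found that the one-parameter bias of [10] does not improve the constant $0.871$, whereas a bias coupling adjacent hyperedges of a regular hypergraph reaches $\gamma\approx0.977$. This left open the possibility of much larger gains at larger ranges.

We prove that no spin-flip symmetric bias of finite range passes $\gamma=1+o(1)$. The weights are otherwise arbitrary, and the range may grow with $k$ at any rate. The result is an upper bound only: we do not show that the constant $1$ can be approached.

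The proof turns the decay of correlations into a large tree of solutions, and then excludes this tree by a first moment computation. Forbidden families of solutions are the basis of the overlap gap method [12]. We borrow the idea of adding solutions one at a time from [13], and that of branching families from [14]. The passage from static to dynamic decorrelation is in the spirit of [3]. To reach the third order we add an induction over distance scales and a count of the sets of variables that can be flipped gradually.

Section II states the results and a geometric proposition, from which Section III deduces them. Section IV sets up the counting method. The proposition is proved in Sections V and VI, and Section VII discusses what remains open.

## II. Definition of the model and main results

### A. Biased measures

Let $G$ be a random $k$-uniform hypergraph on $N$ vertices. It either has $\lfloor\alpha N\rfloor$ independent uniform hyperedges (the Erdős–Rényi ensemble), or is uniform among the regular hypergraphs of degree $\alpha k$. A configuration $\sigma\in\{-1,1\}^N$ is a *solution* if no hyperedge is monochromatic. We write $B(i,r)$ for the ball of radius $r$ around the vertex $i$.

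A *symmetric bias of range $R$* is a measure
$$\mu(\sigma)=\frac1Z\,\mathbb I[\sigma\text{ is a solution}]\prod_{i=1}^N\varphi_i(\sigma_{B(i,R)}),\qquad \varphi_i(-\,\cdot)=\varphi_i(\cdot)\ge0 .\tag{3}$$
The range $R\ge1$ is independent of $N$. The functions $\varphi_i$ may depend on the whole of $G$. The measures of [11] and the zero-temperature measures of [10] have this form.

The point-to-set correlation is
$$C(\ell,r)=\frac1N\sum_i\mathbb E_\mu\big\|\mu(\sigma_{B(i,\ell)}\in\cdot\mid\sigma_{B(i,r)^c})-\mu(\sigma_{B(i,\ell)}\in\cdot)\big\|_{\rm TV},$$
with $C=1$ if $Z=0$. The bias is *unclustered* if
$$\lim_{r\to\infty}\limsup_{N\to\infty}\mathbb E_G\,C(\ell,r)=0\quad\text{for every }\ell .\tag{4}$$

In [10], a hyperedge with $p$ negative spins has weight $\omega_p$, where
$$\omega_0=\omega_k=0,\qquad\omega_p=\omega_{k-p}\ge0,\qquad\omega\not\equiv0,\tag{5}$$
and the threshold is defined on a Galton–Watson hypertree. Each vertex has a Poisson$(\alpha k)$ number of child hyperedges. The root spin is uniform. Given its parent spin, each hyperedge draws its other spins with probability proportional to $\omega$. Reconstruction is possible if the mean absolute posterior magnetization of the root, given the tree and the spins at depth $r$, does not vanish as $r\to\infty$. The supremum of the corresponding thresholds over (5) is $\alpha'_{\rm opt}(k)$.

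### B. Results

**Theorem 1.** *For every $\gamma>1$ there is $k_0(\gamma)$ such that, for $k\ge k_0(\gamma)$ and $\alpha\ge\alpha_\gamma$, no symmetric bias of finite range is unclustered, in either ensemble.*

**Theorem 2.** *For every $\gamma>1$, $k\ge k_0(\gamma)$ and $\alpha\ge\alpha_\gamma$, reconstruction is possible for all weights (5). Hence*
$$\alpha'_{\rm opt}(k)\le\frac{2^{k-1}}{k}\big(\ln k+\ln\ln k+1+o(1)\big).$$

In particular (2) is not tight. Up to the $O(1)$ term, the expansion assumed in [10] for the uniform measure is an upper bound for all these weights.

### C. Trees of solutions

From now on we fix $1<\gamma\le2$ and set
$$L=\ln k,\qquad\Gamma=L+\ln L+\gamma,\qquad n=\frac N{kL},\qquad\lambda=\frac{\alpha_\gamma N}{\binom Nk}.$$
The *Poisson hypergraph* has an independent Poisson$(\lambda)$ number of hyperedges on each $k$-set. The *mass* of a set $A$ of variables is $\|A\|=|A|/n$. The mass of an event is $kL$ times its probability.

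Consider a stationary reversible Markov chain $(\xi_t)$ whose transition operator $P$ is positive semidefinite, with an observable $X_t=X(\xi_t)\in\{-1,1\}$. Let $d(t)$ be the mass of $\{X_t\ne X_0\}$. The spectral theorem and the triangle inequality give
$$0\le d(t+1)-d(t)\le d(1),\qquad d(t)\le kL/2 .$$

A *scheme* is a finite rooted tree $S$. We run the chain along it, one step per edge, with conditionally independent branches. The law of $(X_s)_{s\in S}$ is the *type* of $S$. A *child at time $t$* of a node is the end of a new path of length $t$ attached to that node. The chain is *admissible* if:

1. every type is invariant under the global spin flip;
2. $d(1)\le1/k$;
3. $d(t)\ge kL/4$ for some $t$.

The *empirical type* of configurations $(\sigma^s)_{s\in S}$ is the law of $(\sigma^s_i)_{s\in S}$ for a uniform $i$. It is *rare* if the Poisson hypergraph has solutions of this empirical type with probability at most $\exp(-k^{1/20}N)$. A scheme is *excluded* if, for large $N$, all empirical types in a fixed neighborhood of its type are rare.

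**Proposition 3.** *For $k$ large enough in terms of $\gamma$, every admissible chain has an excluded scheme.*

## III. From the decay of correlations to trees of solutions

We deduce the theorems from Proposition 3. After decreasing $\gamma$, we may assume that $\gamma\le2$ and $\alpha\ge(1+L^{-2})\alpha_\gamma$.

### A. Generic hypergraphs

Call a hypergraph *generic* if no list of at most $\ln\ln N$ of its solutions has a rare empirical type. There are $e^{o(N)}$ such types, so the Poisson hypergraph fails to be generic with probability at most
$$\exp(-k^{1/20}N+o(N)).\tag{6}$$

Adding hyperedges preserves genericity, so it suffices to examine the first $\lfloor\alpha_\gamma N\rfloor$ hyperedges of $G$. In the Erdős–Rényi ensemble their law is at most $O(\sqrt N)$ times the Poisson law.

A regular hypergraph is obtained from $\alpha kN$ independent uniform vertices by conditioning on equal degrees, and then on simplicity, which has probability bounded below. Write multinomial variables as conditioned Poisson variables. The degrees are then seen to be equal with probability at least $(9\alpha k)^{-N/2}$. Given the first $\lfloor\alpha_\gamma N\rfloor$ hyperedges, this probability is at most $O(\sqrt N)((\alpha-\alpha_\gamma)k)^{-N/2}$. By Bayes' rule, the law of these hyperedges is at most $(5L)^Ne^{o(N)}$ times the Poisson law.

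By (6), $G$ is generic with high probability in both ensembles.

### B. Proof of Theorem 1

Suppose that (4) holds. Markov's inequality and a diagonal argument give a deterministic sequence of generic hypergraphs that converges locally to the limiting hypertree, and along which (4) holds without the expectation.

Fix parameters $r,\Lambda,\eta$ with $\eta\Lambda\le1/(k^2L)$. Call $i$ eligible if $|B(i,2r+2R)|\le\Lambda$. One step of our dynamics is as follows.

- Select each eligible vertex independently with probability $\eta$.
- Keep the selected vertices that have no other selected vertex within distance $2r+2R$.
- Resample the balls of radius $r$ around the kept vertices from $\mu$, conditionally on all other spins.

By (3) these balls are resampled independently, each by a local rule. The transition operator $P$ is an average of orthogonal projections of $L^2(\mu)$. A given spin is resampled with probability at most $\eta\Lambda$.

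Let $Q_i$ be the conditional expectation given the spins outside $B(i,r)$, and let $f=P^t\sigma_i$. An eligible $i$ is kept with probability at least $\eta/2$, so
$$\frac\eta2\|f-Q_if\|_2^2\le\langle f,(1-P)f\rangle\le\max_{0\le x\le1}x^{2t}(1-x)\le\frac1{2t}.$$
Since $|f|\le1$, this gives
$$\langle\sigma_i,P^t\sigma_i\rangle\le\mathbb E_\mu|Q_i\sigma_i|+(\eta t)^{-1/2}.\tag{7}$$
The first term on the right has average $2C(0,r)$ over $i$. Choosing $r,\Lambda,\eta,t$ in this order, independently of $N$, makes the average of the left side over all $i$ at most $1/2$. Hence the chain with state $(i,\sigma)$, where $i$ is uniform and constant in time and $X=\sigma_i$, is admissible for large $N$.

We next pass to a limit chain. Let $\mathcal A$ be the countable set of expressions built from $1$ and $X$ by products and applications of $P$. Map each state to its vector of values in $[-1,1]^{\mathcal A}$, and take a subsequential weak limit of the joint law of the vectors at times $0$ and $1$. This limit is exchangeable, so it defines a reversible chain. Positivity and the identities $\mathbb E[f(\xi_0)g(\xi_1)]=\mathbb E[f\,Pg]$ pass to the limit for $f,g$ in the span of $\mathcal A$, which is dense. Every moment of a type is the mean of an element of $\mathcal A$. Thus all types converge to those of the limit chain, which is admissible.

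Finally, run the dynamics on $G$ along any fixed scheme, starting from $\mu$. All configurations obtained are solutions. Their values at $i$ depend only on the initial spins and on independent random variables in a ball of fixed radius. By (4), the values at two uniform vertices are asymptotically independent, so the empirical type converges in probability to the type of the scheme. For the scheme given by Proposition 3, this contradicts genericity. ∎

### C. Proof of Theorem 2

Deleting hyperedges from the tree only removes information. Suppose therefore that reconstruction is impossible at $\alpha_\gamma$. Apply the dynamics above, with $R=1$, to the broadcast measure on the hypertree. By (7) it gives an admissible chain, whose observable is the root spin.

Normalize $\omega$ to have mean $1$ on $\{-1,1\}^k$, and let $I$ be the mean of $\omega\ln\omega$. We use a planted model, as in [15]. Fix $\sigma^*$ with $\lfloor N/2\rfloor$ positive spins, and put Poisson$(\lambda\omega(\sigma^*_e))$ hyperedges on each $k$-set $e$. The resulting pair $(G^*,\sigma^*)$ converges locally in probability to the broadcast process. The local dynamics started from $\sigma^*$ therefore produces, for every scheme, solutions whose empirical type converges to its type. It remains to show that $G^*$ is generic with high probability.

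For any $\delta>0$, another choice of parameters in (7) produces with high probability a configuration $\sigma'$ such that:

- its magnetization and its overlap with $\sigma^*$ are at most $\delta$ in absolute value;
- $\prod_{e\in G^*}\omega(\sigma'_e)=e^{\alpha_\gamma IN+o(N)}$, by stationarity on the tree.

For each fixed $\sigma'$ with the first property,
$$\mathbb E\prod_{e\in G^*}\omega(\sigma'_e)=\exp\Big(\lambda\sum_e\omega(\sigma_e^*)(\omega(\sigma'_e)-1)\Big)=e^{O_k(\delta)N+o(N)}.$$
Markov's inequality and a union bound over $\sigma'$ give $\alpha_\gamma I\le\ln2$, which is the zero-entropy bound of [10]. The likelihood ratio of $G^*$ to the Poisson hypergraph is thus $e^{\alpha_\gamma IN+o(N)}\le e^N$ with high probability. By (6), $G^*$ is generic with high probability, which contradicts Proposition 3. ∎

## IV. On the first moment count of trees of solutions

Fix an admissible chain. A *realization* of a scheme is a family of solutions whose empirical type is within $\delta$ of its type. We let $N\to\infty$ and then $\delta\to0$, at fixed $k$. We omit errors in masses and exponential rates that vanish in this limit. Only finitely many schemes will be used.

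### A. Flip sets and certificates

Write $\sigma$ for the configuration at the root; colors refer to $\sigma$. The *flip set* of a node $s$ is $\{v:\sigma^s_v\ne\sigma_v\}$. By symmetry, every Boolean combination of flip sets is *balanced*, meaning that it contains equally many variables of each color. Its mass is determined by the type.

Define
$$p_t=\mathbb P(X_t\ne X_0\mid\xi_0),\qquad\nu_m(t)=kL\,\mathbb E[p_t(1-p_t)^m].$$
Thus $\nu_m(t)$ is the mass flipped by one child at time $t$ and by none of $m$ other such children. It decreases with $m$. The function $p(1-p)^m$ is $1$-Lipschitz on $[0,1]$, so
$$|\nu_m(t+1)-\nu_m(t)|\le d(1)\le1.\tag{8}$$
Let $\Delta$ be the flip set of a child of the root at time $t$, and let $A$ be a union of flip sets from other branches. Then
$$\|\Delta\setminus A\|\ge\nu_m(t)-\|A\|/m .\tag{9}$$
This follows from conditional independence and the inequality $p(1-q)\ge p(1-p)^m-q/m$, applied with $q=\mathbb P(A\mid\xi_0)$.

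A *signed tuple* is a $k$-set $e$ with a sign $\zeta$. A configuration *violates* it if it equals $\zeta$ throughout $e$. Its *minority* is $\{v\in e:\sigma_v\ne\zeta\}$. The *intensity* of a set of tuples is $\lambda$ times its cardinality. We shall use
$$\lambda\binom{xN/2}{k-1}=\Gamma x^{k-1},\qquad\lambda\binom{xN/2}{k-2}=\frac2n\,\frac{\Gamma(k-1)}{kL}\,x^{k-2},\qquad Ne^{-\Gamma}=e^{-\gamma}n.\tag{10}$$

Put $b=a^{1/100}$. A *certificate of size $a$* at $\sigma$ consists of:

- a *support* $V$ of mass at most $a$;
- at most $e^b$ subsets of $V$ of mass at most $b$, called *cells*, with one cell $B_v$ assigned to each $v\in V$;
- pairwise disjoint sets $F_v$ of *forbidden* signed tuples, for $v\in V$;
- for some $v\in V$, pairwise disjoint sets $K_v$ of signed tuples, called *demands*, with numbers $\tau_v\ge\max(\lambda|K_v|,e^{-b},1/L)$.

The minority of every tuple in $F_v\cup K_v$ must contain $v$ and lie in $B_v$. The certificate is *valid* in a hypergraph if no forbidden tuple is a hyperedge and every demand contains a hyperedge. Its *weight* is
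$$W=\exp\Big(-\lambda\sum_v|F_v|\Big)\prod_v\tau_v .$$

A scheme has *cost $c$ at size $a$* if, for every balanced $\sigma$, there is a list of certificates of size $a$ and total weight at most $e^{-cn}$ with the following property. For every realization rooted at $\sigma$, in any hypergraph, the list contains a valid certificate whose support is a union of flip sets of the realization. The scheme is *$a$-costly* if it has cost $\sqrt a$ at size $a$.

This property of a list is preserved by permutations of the variables that fix $\sigma$. For any set $O$ and any $\rho\ge1$, some permuted list satisfies
$$\sum W\rho^{|V\cap O|}\le\exp\big(3an\rho|O|/N\big)\sum W .\tag{11}$$
To see this, bound $\rho^{|V\cap O|}$ by $\sum_{U\subset V\cap O}\rho^{|U|}$ and average over the permutations. Each $U$ is mapped into $O$ with probability at most $(3|O|/N)^{|U|}$.

### B. A basic estimate

For nodes $s_1,\dots,s_m$ with flip sets $\Delta_1,\dots,\Delta_m$, write
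$$A_j=\Delta_1\cup\dots\cup\Delta_j,\qquad D_j=\Delta_j\setminus A_{j-1},\qquad u_j=\|D_j\| .$$
The variables of $D_j$ are the *fresh* flips of $s_j$.

**Lemma 4.** *Suppose that $\|\Delta_j\|\le Y$ for all $j$, $a\ge mY$, $\ln(m+1)\le Y$, and $(J+1)Y\le b$ for an integer $J\ge0$. For each $j$, let either $g_j=0$, or $g_j=x_jy_j/3$, where $u_j,x_j,y_j\le L^{0.9}$ and a mass at least $x_j$ of variables $v\in\Delta_j\setminus D_j$ satisfy:*

- *$v$ lies in at most $J$ earlier flip sets;*
- *a mass at least $y_j$ of $\Delta_j\setminus D_j$ lies outside all the earlier flip sets that contain $v$.*

*Then the scheme has cost $\sum_j(g_j-u_j^2-Y\ln a-2)$ at size $a$.*

*Proof.* We list one certificate, without demands, for each sequence $(\Delta_j)$ of the right type. Its support is $A_m$. The cell of $v$ is the union of the first $J+1$ flip sets containing $v$, or of all of them if there are fewer. There are at most $(m+1)^{J+1}\le e^b$ cells.

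Forbid each tuple that is violated at some $s_j$ and contains a variable of $\Delta_j$ lying in at most $J$ earlier flip sets. Assign it to one such variable. This certificate is valid when the configurations are solutions.

We count each tuple at the first node that violates it. The tuples violated at $s_j$ that meet $D_j$ are violated at no earlier node. Their intensity is
$$\frac{\Gamma N}{k}\Big[1-\Big(1-\frac{u_j}{kL}\Big)^k\Big]\ge n(\Gamma u_j-u_j^2).\tag{12}$$

If $g_j>0$, choose a balanced set $U$ of mass $x_j$ of variables as in the statement. For each $v\in U$, choose a balanced set $U_v$ of mass $y_j$ as in the second condition. Consider the tuples violated at $s_j$ that contain $v$, one $w\in U_v$, and no other variable of $U\cup U_v\cup D_j$. No earlier node flips both $v$ and $w$, so none violates these tuples. There are $x_jy_jn^2/2$ ordered pairs $(v,w)$ of equal color. By (10) each gives intensity $(2+o_k(1))/n$, and each tuple is counted at most twice. We gain intensity at least $ng_j$.

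It remains to sum the weights. For the fresh part of $\Delta_j$ we use $\sum_De^{-\Gamma|D|}\le e^n$. For the rest, the number of subsets of mass at most $z$ of a set of mass at most $a$ is at most
$$a^{zn}(1+1/a)^{an}\le e^{n(z\ln a+1)}.\tag{13}$$
Taking $z=Y$ finishes the proof. ∎

### C. The largest scale

**Lemma 5.** *If a scheme is $a$-costly with $L^{10}\le a\le k^{1/100}$, then some scheme is excluded. This remains true if the minority of a forbidden tuple is allowed to lie in any cell.*

*Proof.* Put $Y_1=bL^3$ and $Y_2=k^{0.8}$, and choose times with $Y_i\le d(t_i)\le Y_i+1$. Give the root $m_2=\lceil k^{0.2}\rceil$ children at time $t_2$. Give each of them a *group* of $m_1=\lceil k^{0.9}\rceil$ children at time $t_1$. Attach the costly scheme to every member of every group. We take a union bound over the configurations at the root, its children and the members, and over one certificate for each member.

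The *block* of a member is the union of its support and of the set where it differs from its parent. Let $O$ be the union of this last set and the earlier blocks of the group. Discard the member's demands with $v\in O$. Each discarded demand multiplies the weight by at most $L$. Since $\|O\|\le2am_1$, (11) bounds the total effect by $e^n$.

The configuration of a member has at most $e^{2Y_1Ln}$ possible values, and that of a parent at most $e^{2Y_2Ln}\le e^{m_1n}$. Also $2Y_1L+1-\sqrt a\le-2$. The products of the modified weights therefore sum to at most $2^Ne^{-m_1m_2n}$.

We now bound the probability that a fixed collection of certificates is valid. Take two members $\sigma',\sigma''$ that differ on a mass $d$, so that $Y_1\le d\le kL/2$. A $k$-set used by both certificates lies in
$$\{\sigma'=\zeta',\ \sigma''=\zeta''\}\cup B'\cup B''$$
for some signs $\zeta',\zeta''$ and cells $B',B''$. This set has size at most $\frac N2(1-\frac{d-4b}{kL})$. The intensity of all such $k$-sets is therefore at most
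$$4e^{2b}Ne^{-(d-4b)/L}\le Ne^{-d/(2L)} .$$
Summed over all pairs of members, this is at most $n$.

Let $\mathcal R$ consist of the $k$-sets used in two different groups, and of those contained in the union of the blocks of one group. In the first case $d\ge Y_2$. In the second, the union has at most $Nk^{-0.08}$ vertices. Hence $\lambda|\mathcal R|\le Ne^{-k^{0.6}}$. A $k$-set used with both signs in one certificate belongs to $\mathcal R$. Thus the union of all forbidden $k$-sets has intensity at least the sum of the separate intensities minus $2n$.

Within a group, the retained demands are disjoint as sets of signed tuples. Indeed, relative to the parent, the minority of a retained tuple lies in the current block and contains a variable outside the earlier blocks. A $k$-set demanded with both signs in one group lies in the union of its blocks. So a hyperedge meets at most $2m_2$ demands, and at most one if it is outside $\mathcal R$.

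Condition on the absence of forbidden hyperedges and on the hyperedges in $\mathcal R$, and let $j$ be the number of the latter. All demands are then met with probability at most $L^{2m_2j}\prod\tau_v$. Moreover
$$\mathbb E L^{2m_2j}\le\exp(\lambda|\mathcal R|L^{2m_2})\le e^n .$$
The probability that a realization exists is thus at most $2^Ne^{(3-m_1m_2)n}$, which is smaller than $\exp(-k^{1/20}N)$. ∎

### D. From one scale to the next

Let $M(Y)=\lceil\exp(Y^{1/100})\rceil$. We shall need the following supply of fresh flips:
$$\mathcal H(Y):\qquad\text{there is }t\text{ with }d(t)\le Y\text{ and }\nu_{M(Y)}(t)\ge Y^{3/4}.$$
Below, $Y_0$ is a sufficiently large absolute constant.

**Lemma 6.** *Let $Y_0\le Y\le L$ and $a=Y^{10}$. If $\mathcal H(Y)$ holds and some scheme is $a$-costly, then some scheme is $a'$-costly, where $a'=(2a)^{100}$.*

*Proof.* Give the root $m=\lfloor(2a)^{99}\rfloor$ children at the time provided by $\mathcal H(Y)$, and attach the costly scheme to each. We choose successively the configuration $\sigma^i$ of child $i$, with flip set $\Delta_i$, and a certificate at $\sigma^i$, with support $V_i$.

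Block $i$ is $\Delta_i\cup V_i$. It has mass at most $2a=(a')^{1/100}$. Let $A$ be the union of the earlier blocks, and put $D=\Delta_i\setminus A$ and $O=A\cup\Delta_i$. In a realization, $A$ is a union of flip sets from earlier branches, and $\|A\|\le a'\le M(Y)$. By (9) we may restrict to choices in which $D$ is balanced and has mass at least $u=Y^{3/4}-1$.

We assemble a certificate at the root. Its support is the union of the blocks, and the cell of a variable is the first block containing it. Block $i$ contributes as follows.

1. Forbid the tuples violated by $\sigma^i$ that meet $D$, and assign them to variables of $D$.
2. For $v\in V_i\setminus O$, keep $F_v$ and $K_v$.
3. For $v\in V_i\cap O$, discard the demand. Keep only those tuples of $F_v$ that contain a variable of $D\setminus B_v$, and assign each to such a variable.

In item 3 that variable is outside the minority relative to $\sigma^i$, so it is in the minority relative to $\sigma$. Hence every tuple retained in items 1–3 has its minority inside block $i$ and not inside $A$, and different blocks use different signed tuples. The tuples of item 1 have empty minority relative to $\sigma^i$, so they differ from those of items 2 and 3. We obtain a certificate of size $a'$. It is valid if the $\sigma^i$ are solutions and their certificates are valid.

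In a tuple discarded in item 3, every variable is either in $B_v$, or outside $D$ with spin $-\sigma_v^i$ in $\sigma^i$. Since $b=Y^{1/10}$, the intensity discarded for $v$ is at most
$$\Gamma\Big(1-\frac{u-2b}{kL}\Big)^{k-1}\le\Gamma-\frac u2 .$$
Each $v\in V_i\cap O$ therefore multiplies the weight by at most $\rho=e^{b+\Gamma-u/2}$. By (10), the factor in (11) is at most $\exp(3aa'e^{\gamma+b-u/2}n)\le e^n$.

Summing over $\Delta_i$ by (12) and (13), each child contributes at most
$$\exp\big(n(Y^2+Y\ln a'+3-Y^5)\big)\le e^{-n}.$$
The cost is at least $m\ge\sqrt{a'}$. ∎

## V. Fresh flips at all scales

Assume from now on, for a contradiction, that no scheme is excluded. We can iterate Lemma 6 until the size exceeds $L^{10}$, and then apply Lemma 5. For $Y'\ge Y_0$ this gives:
$$\text{if }\mathcal H\text{ holds on }[Y',L],\text{ no scheme is }a\text{-costly for }(Y')^{10}\le a\le k^{1/100}.\tag{14}$$
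The hypothesis is empty when $Y'>L$. In what follows, $c$ denotes positive absolute constants.

**Lemma 7.** *$\mathcal H(Y)$ holds for all $Y\in[Y_0,L^{1.2}]$.*

### A. Large distances

Suppose that $\mathcal H(Y)$ fails for some $Y\in[L^{1.05},L^{1.2}]$, and put $M=M(Y)$. Choose $t$ with $Y-1\le d(t)\le Y$. Give the root $m=M^2$ children at time $t$, and set $a=mY$. Then $u_j=\nu_{j-1}(t)<L^{0.9}$ for $j>M$.

Forbid every tuple violated by a child but not by the root, and take the flip sets as cells. Each configuration violates tuples of total intensity $\Gamma Ln$. Two of them share a fraction at most $e^{-(Y-1)/L}$ of these tuples. Since $me^{-(Y-1)/L}=o_k(1)$, the forbidden intensity is at least $mnL^2/2$.

There are at most $e^{n(\Gamma u_j+1)}$ choices for $D_j$. By (13) the number of certificates is at most
$$\exp\big(mn[\Gamma(L^{0.9}+1)+Y\ln a+2]\big)\le e^{mnL^2/4}.$$
The scheme is therefore $a$-costly in the relaxed sense of Lemma 5, with $L^{10}\le a\le k^{1/100}$. This is a contradiction.

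### B. The descent

If Lemma 7 is false, we can choose a failing $Y\in[Y_0,L^{1.05})$ such that $\mathcal H$ holds on $[Y',L^{1.2}]$, where $Y'=Y^{1.1}$. Put $M=M(Y)$ and $\beta=Y^{0.8}$.

Let $T$ be the first time at which $\nu_{M^{1000}}(T)\ge\beta$. We have $M(Y')\ge M^{1000}$ and $(Y')^{3/4}\ge\beta$. So $\mathcal H(Y')$, (8) and the failure of $\mathcal H(Y)$ show that $T$ exists and that
$$\beta\le\nu_{M^{1000}}(T)\le\beta+1,\qquad Y<d(T)\le Y'.$$
Write $p=p_T$. In each of the two cases below we apply Lemma 4 to $m$ nodes at depth $T$, with $Y'$ in place of $Y$ and $a=mY'$. We shall have $M^{1001}\le m\le M^{1004}$. A cost of at least $m$ then contradicts (14).

**First case: $\nu_{M^{1003}}(T)<\beta/10$.** Take $m=M^{1004}$ children of the root, and $J=M^6$. For $j>M^{1003}$ we have $u_j<\beta/10$.

The flips of such a child with $p\le M^{-999}$ have mass at least $\beta-Y'e^{-M}$. By Markov's inequality, those among them that lie in more than $J$ earlier flip sets have mass at most $Y'/M$. Those that lie in any of $J$ prescribed earlier flip sets have mass at most $Y'JM^{-999}\le1$. After removing the fresh flips, we may therefore take $x_j=y_j=0.8\beta$.

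The first $M^{1003}$ children contribute at most $m$ to $\sum_ju_j^2$. The cost per node is at least
$$\beta^2/5-\beta^2/100-Y'\ln a-3\ge1 .$$

**Second case: $\nu_{M^{1003}}(T)\ge\beta/10$.** Choose $t<T$ with $Y-1\le d(t)\le Y$. Then $\nu_M(t)<Y^{3/4}$. Let
$$q=\mathbb P(X_T\ne X_0\mid\xi_0,\xi_{T-t}).$$
It equals $p_t$ or $1-p_t$, evaluated at $\xi_{T-t}$. Hence
$$kL\,\mathbb E[q;\,q\le1/M]\le4\nu_M(t)+2Y/M\le5Y^{3/4}.$$
On the other hand, $kL\,\mathbb E[q(1-p)^{M^{1003}}]\ge\beta/10$. A dyadic decomposition of $(1/M,1]$ therefore gives a power of two $h\in[2,2M]$ with
$$kL\,\mathbb E\big[(1-p)^{M^{1003}};\ 1/h<q\le2/h\big]\ge hY^{0.78}.\tag{15}$$

Give the root $M^{1001}$ children at time $T-t$, and give each of them a block of $h$ children at time $t$. We apply Lemma 4 to the latter nodes, ordered block by block, with $J=1$.

Consider a block after the first $M^{1000}$. Let $x_j$ be the mass of the variables of $\Delta_j$ that lie in exactly one earlier flip set, this set belonging to the same block. Both $u_j$ and $x_j$ are at most $\beta+1\le L^{0.9}$.

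Two nodes of one block satisfy $\|\Delta_j\setminus\Delta_{j'}\|=d(2t)/2\ge(Y-1)/2$. After removing $D_j$ we may thus take $y_j=Y^{0.85}\le L^{0.9}$.

By Jensen's inequality, given $\xi_0$, the probability of no flip in the earlier blocks is at least $(1-p)^{M^{1003}}$. When $q>1/h$, the probability of at least two flips in the current block is at least $c$. By (15), the $x_j$ of the block sum to at least $chY^{0.78}$.

The first $M^{1000}$ blocks again contribute at most $m$ to $\sum_ju_j^2$. The cost per node is at least
$$cY^{1.63}-(\beta+1)^2-Y'\ln a-3\ge1 .$$

Both cases are impossible, which proves Lemma 7. ∎

Together with (14), it gives:
$$\text{no scheme is }a\text{-costly for }Y_0^{10}\le a\le k^{1/100}.\tag{16}$$

## VI. The third-order constant

By (16), it suffices to find a costly scheme of large size that stays bounded as $k\to\infty$. At bounded masses, the relevant tuples contain at most two flipping variables. For constraints on two variables, connected solutions are joined by monotone paths [16], so the dependencies between flips should be acyclic. We prove an approximate form of this, and count by peeling sinks in layers, as in the Cartier–Foata normal form [17]. See [18] for the related probability that a random digraph is acyclic. No result of these papers is needed below.

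### A. Counting gradual flips

Keep the notation $\Delta_j,D_j,u_j$ of Section IV B. Put $V=A_m$ and
$$O_j=\Delta_j\setminus D_j,\qquad O_0=\emptyset,\qquad z_j=\|O_j\triangle O_{j-1}\| .$$
Split the nodes $s_1,\dots,s_m$ into consecutive blocks. The first block of a variable is the first one in which it is flipped. Two variables of $V$ are:

- *linked* if both are flipped at some node of the first block of one of them;
- *twins* if they belong to exactly the same flip sets;
- *crossing* if they are linked and each belongs to a flip set that omits the other.

Let $\Xi n^2$ be the number of unordered crossing pairs, and let $\kappa=(\gamma-1)/2$.

**Lemma 8.** *Let $Y$ be large enough in terms of $\gamma$. Let $a$ be bounded independently of $k$, with $a\ge mY^3$, $b\ge Y^6$ and $\ln a\le Y$. Suppose that $\|\Delta_j\|\le Y$ for all $j$, and that the union of the flip sets of each block has mass at most $b$. Then, for large $k$, the scheme has cost*
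$$\min\Big\{m,\ \ \kappa\|V\|+\Xi-\sum_j(z_j\ln a+7)\Big\}$$
*at size $a$.*

*Proof.* Fix $\varepsilon\le1/9$ with $6\sqrt\varepsilon\ln\frac e{3\varepsilon}+\sqrt\varepsilon\le\kappa$.

For $v,w\in V$ of opposite colors, let $H(v,w)$ be the set of signed tuples with minority $\{v\}$ whose only variables in $V$ are $v$ and $w$. By (10) its intensity is $(2+o_k(1))/n$. For $v,w\in D_j$, draw an arrow $v\to w$ if $H(v,w)$ contains a hyperedge.

*Step 1: an approximate order.* Fix $j$ and set $U_0=\emptyset$. As long as $U_{i-1}\ne D_j$, select the first node on the path from the root to $s_j$ that flips a mass at least $\varepsilon$ of $D_j\setminus U_{i-1}$. If there is none, select $s_j$. Form $U_i$ by adding to $U_{i-1}$ the variables of $D_j$ flipped at the selected node. Since $d(1)\le1/k$, each increment has mass at most $2\varepsilon$. At most $Y/\varepsilon+1$ nodes are selected, and their flip sets have mass at most $Y$.

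A *helper* for $j$ is a variable outside $V$ flipped at a selected node. Call $v\in D_j$ *exceptional* if a hyperedge of some $H(v,w)$, with $w\in D_j$, contains a helper. The selected configurations are solutions, so
$$v\in U_i\text{ is not exceptional and }v\to w\quad\Longrightarrow\quad w\in U_i .\tag{17}$$

*Step 2: many exceptional variables.* We first cover the realizations in which the total exceptional mass is at least $m/Y$. Apply Lemma 4, with $J=0$, to the $s_j$ and all the selected nodes. There are at most $mY^2$ of these.

Specify the exceptional set, in at most $e^{mYn}$ ways. For each exceptional $v\in D_j$, demand a tuple with minority $\{v\}$ that contains a helper for $j$ and another variable of $D_j$. This demand has intensity at most
$$Y^4n^2\lambda\binom{N/2}{k-3}\le8Y^4/L,$$
so for large $k$ we may take $\tau_v=e^{-b}$. The total weight is at most
$$\exp\big(mn[Y^2(2Y^2+2)+Y-b/Y]\big)\le e^{-mn}.$$
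In the remaining steps the total exceptional mass is less than $m/Y$.

*Step 3: layers.* Remove the exceptional variables from $D_j$ and peel the rest as follows. A *sink* is a remaining variable with no arrow to a remaining variable.

- If the sinks have mass at least $\varepsilon$, remove them. They form a *strict* layer.
- Otherwise, remove the sinks together with the remaining part of the first $U_i$ that still contains a remaining variable. They form a *forced* layer, of mass at most $3\varepsilon$.

There are at most $2Y/\varepsilon+1$ layers. A *run* is a forced layer together with the strict layers that directly follow it. Group consecutive runs into segments, closing a segment as soon as its mass reaches $\sqrt\varepsilon$. There are at most $u_j/\sqrt\varepsilon+1$ segments. In each segment, merge all runs but the last into a single layer.

Every non-strict layer now has mass at most $\sqrt\varepsilon$. By (17), and because each peeling step removes all current sinks:

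1. no arrow goes to a later layer, or stays inside a strict layer;
2. every variable of a strict layer has an arrow to the preceding layer, if there is one;
3. every variable of a merged layer has an arrow inside that layer, except its initial sinks, which have mass less than $\varepsilon$.

Divide $D_j$ into *classes*: the exceptional set and the layers, with each merged layer split into its initial sinks and the rest. Properties 2 and 3 give a *target* layer to some of the classes. The targets are pairwise disjoint, since a merged layer never directly precedes a strict one. The classes without a target are the exceptional set, possibly the first layer, and at most two classes of mass at most $3\varepsilon$ per segment.

*Step 4: forbidden tuples.* We list a certificate for each choice of the flip sets and classes. Its support is $V$, and the cell of $v$ is the union of the flip sets of its first block. First forbid:

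- for each $v$, the tuples with minority $\{v\}$ and no other variable of $V$;
- $H(v,w)$, whenever some flip set contains $v$ and not $w$;
- for linked $v,w$ of equal color, the tuples with minority $\{v,w\}$ and no other variable of $V$.

Each of these tuples is violated at some $s_j$. Those of the third kind are assigned to whichever of $v,w$ has a cell containing both. The first kind has total intensity $n\|V\|(\Gamma-\|V\|+o_k(1))$.

For an unordered pair $\{v,w\}$, count how many of three statements hold: $v$ is flipped without $w$; $w$ is flipped without $v$; they are linked. The count is $1$ for twins, $3$ for crossing pairs, and $2$ otherwise. Each pattern of flips is balanced, so each true statement contributes intensity $(1+o_k(1))/n$ on average over the colors. If there are $\Theta n^2$ pairs of twins, the intensity forbidden so far is
$$n\big(\Gamma\|V\|+\Xi-\Theta+o_k(1)\big).$$

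Now also forbid the sets $H(v,w)$ that contain no hyperedge by property 1. Twins lie in the same $D_j$, and half of the twin pairs have opposite colors. Each such pair gains at least one set $H$, unless it lies inside a non-strict layer or has an exceptional member. These two exceptions lose at most $n\sqrt\varepsilon\|V\|$ and $nm$ respectively. The total forbidden intensity is therefore at least
$$n\big(\Gamma\|V\|+\Xi-\sqrt\varepsilon\|V\|-m-o_k(1)\big).\tag{18}$$

*Step 5: demands and summation.* Let a class have target $Z$, with color classes $Z^\pm$. For $v$ in this class, demand a hyperedge in $\bigcup_{w\in Z^{-\sigma_v}}H(v,w)$. For large $k$ we may take $\tau_v=2|Z^{-\sigma_v}|/n+e^{-b}$.

Fix the numbers $h^\pm$ of variables of each color in each class. There are polynomially many possibilities in $N$. Attribute to each variable a factor $e^{-\Gamma}$ from (18). By (10) and the inequality $x^h/h!\le e^x$, a class with target $Z$ contributes at most
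$$\prod_\pm\frac{\big[e^{-\gamma}(|Z^\mp|+ne^{-b}/2)\big]^{h^\pm}}{h^\pm!}\le\exp\big(-\gamma(h^++h^-)+|Z|+ne^{-b}\big).\tag{19}$$
A class of mass $y$ without a target contributes at most $\exp(n[-\gamma y+y\ln(e/y)])$, and $y\ln(e/y)\le1$ always.

The targets in $D_j$ are disjoint, so their sizes sum to at most $|D_j|$. This is the origin of the constant $1$. All the classes of $D_j$ together contribute at most
$$\exp\Big(n\Big[(1-\gamma)u_j+6\sqrt\varepsilon\ln\tfrac e{3\varepsilon}\;u_j+4\Big]\Big).$$
By (13), given $O_{j-1}$, the set $O_j$ has at most $e^{n(z_j\ln a+1)}$ possible values. We multiply over $j$ and include the remaining terms of (18). By the choice of $\varepsilon$, this gives the second cost in the statement. Adding the list of Step 2 finishes the proof. ∎

### B. Proof of Proposition 3

Fix an integer $Y\ge Y_0$, large in terms of $\gamma$, and then take $k$ large. Let $t$ be given by $\mathcal H(Y)$. Put $p=p_t$, $m=Y^{1000}$, and
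$$y=kL\,\mathbb E\big[p(1-p)\min(1,mp)\big].$$
This quantity measures the variables that flip repeatedly without being flipped in nearly all children.

**First case: $y\le Y^{0.72}$.** Apply Lemma 8 to $m$ children at time $t$, each forming its own block, with $a=mY^3$. Since $m\le M(Y)$, we have $\|V\|\ge mY^{3/4}$.

A variable of $O_j\triangle O_{j-1}$ either lies in $A_{j-2}$ and in exactly one of $\Delta_{j-1},\Delta_j$, or lies in $D_{j-1}\cap\Delta_j$. Hence $z_j\le3y$ for $j\ge3$, while $z_1=0$ and $z_2\le Y$. The term $\kappa mY^{3/4}$ dominates $\sum_j(z_j\ln a+7)$. The scheme has cost $m\ge\sqrt a$, which contradicts (16).

**Second case: $y>Y^{0.72}$.** The region $\min(p,1-p)\le1/(mY)$ contributes at most $2$ to $y$. A dyadic decomposition of the rest gives a power of two $h\in[4,2mY]$ such that the set of states
$$\mathcal W=\{1/h<\min(p,1-p)\le2/h\}$$
has mass at least $hY^{0.71}$.

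Let $T$ be given by $\mathcal H(Y^{1.4})$. Give the root $m'=Y^{10^6}$ children at time $T$, and give each of them a block of $h$ children at time $t$. Apply Lemma 8 to these $m'h$ nodes, with $Y''=2Y^{1.4}$ in place of $Y$ and $a=m'h(Y'')^3$. Since $z_j\le2Y''$, the negative term of the cost is $O(Y^{1.4}\ln Y)$ per node.

We bound $\Xi$ from below, counting each crossing pair in the later of its two first blocks. Two uniform variables behave as two independent copies of the chain along the scheme. Fix a block, let $A$ be the union of the flip sets of the earlier blocks, and consider the event that the state at the parent of this block lies in $\mathcal W$.

Suppose first that at least half of the mass of this event lies outside $A$. Take two variables in that part. Given the states at the parent, each has independent values at the $h$ nodes, and takes its less likely value with probability in $(1/h,2/h]$. With probability at least $c\,h^3h^{-4}$, they take their less likely values together at exactly one node, and each does so alone at exactly one other node. Since $h\ge4$, all four combinations of values then occur, so the pair is crossing. The block contributes at least $chY^{1.42}$ to $\Xi$.

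Otherwise, at least half of the mass of the event lies in $A$. A variable $w$ in that part takes different values at two nodes of the block with probability at least $c$. By (9), the parent flips a mass at least $Y^{1.05}-1$ outside $A$. Hence, for any two nodes of the block, a mass at least $Y^{1.05}-1-2Y\ge Y$ of variables $v\notin A$ is flipped at both. Each such $v$ crosses $w$, because $w$ was flipped without $v$ in an earlier block. The block contributes at least $chY^{1.71}$ to $\Xi$.

In all cases $\Xi\ge c\,m'hY^{1.42}$. The scheme therefore has cost $m'h\ge\sqrt a$, which again contradicts (16). Some scheme must be excluded. This proves Proposition 3, and with it Theorems 1 and 2. ∎

## VII. Discussion

A bias is predicted to postpone the appearance of frozen variables by a factor that diverges with $k$ [9]. Clustering behaves differently. For symmetric biases of finite range, it occurs no later than the rigidity threshold of the uniform measure, up to $o(2^k/k)$. If the value found in [11] is correct, the best constant $\gamma$ for such biases on regular hypergraphs lies between about $0.977$ and $1$. We do not know whether it tends to $1$ as the range grows.

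Our proof requires $k$ to be extremely large, and says nothing about the gains observed for small $k$ in [10, 11]. It uses the spin-flip symmetry both to obtain decorrelation and to balance the flip sets, so asymmetric biases remain to be studied. Finally, Theorem 1 provides long-range correlations for some local observable. For the weights (5) on the hypertree, Theorem 2 shows that a single spin suffices, and it would be interesting to know whether this holds at every range.

## References

[1] F. Krzakala, A. Montanari, F. Ricci-Tersenghi, G. Semerjian and L. Zdeborová, *Gibbs states and the set of solutions of random constraint satisfaction problems*, PNAS 104 (2007).

[2] M. Mézard and A. Montanari, *Reconstruction on trees and spin glass transition*, J. Stat. Phys. 124 (2006).

[3] A. Montanari and G. Semerjian, *Rigorous inequalities between length and time scales in glassy systems*, J. Stat. Phys. 125 (2006).

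[4] A. Montanari, R. Restrepo and P. Tetali, *Reconstruction and clustering in random constraint satisfaction problems*, arXiv:0904.2751.

[5] M. Molloy and R. Restrepo, *Frozen variables in random boolean constraint satisfaction problems*, arXiv:1209.4829.

[6] L. Budzynski and G. Semerjian, *The asymptotics of the clustering transition for random constraint satisfaction problems*, arXiv:1911.09377.

[7] A. Sly, *Reconstruction of random colourings*, Commun. Math. Phys. 288 (2009); A. Sly and Y. Zhang, *Reconstruction of colourings without freezing*, preprint (2016).

[8] C. Wang, Y. Yin, Y. Yu and Y. Zhang, *Single-variable connectivity in random $k$-SAT*, arXiv:2611.05981.

[9] A. Braunstein, L. Dall'Asta, G. Semerjian and L. Zdeborová, *The large deviations of the whitening process in random constraint satisfaction problems*, J. Stat. Mech. (2016) 053401.

[10] L. Budzynski, F. Ricci-Tersenghi and G. Semerjian, *Biased landscapes for random Constraint Satisfaction Problems*, arXiv:1811.01680.

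[11] L. Budzynski and G. Semerjian, *Biased measures for random Constraint Satisfaction Problems: larger interaction range and asymptotic expansion*, arXiv:2007.10303.

[12] D. Gamarnik and M. Sudan, *Limits of local algorithms over sparse random graphs*, Ann. Probab. 45 (2017); M. Rahman and B. Virág, *Local algorithms for independent sets are half-optimal*, Ann. Probab. 45 (2017).

[13] A. S. Wein, *Optimal low-degree hardness of maximum independent set*, Math. Stat. Learn. 4 (2022); G. Bresler and B. Huang, *The algorithmic phase transition of random $k$-SAT for low degree polynomials*, FOCS 2021.

[14] B. Huang and M. Sellke, *Tight Lipschitz hardness for optimizing mean field spin glasses*, arXiv:2110.07847.

[15] D. Achlioptas and A. Coja-Oghlan, *Algorithmic barriers from phase transitions*, FOCS 2008.

[16] P. Gopalan, P. Kolaitis, E. Maneva and C. Papadimitriou, *The connectivity of Boolean satisfiability: computational and structural dichotomies*, SIAM J. Comput. 38 (2009).

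[17] P. Cartier and D. Foata, *Problèmes combinatoires de commutation et réarrangements*, Lecture Notes in Math. 85 (1969).

[18] S. Dovgal, É. de Panafieu, D. Ralaivaosaona, V. Rasendrahasina and S. Wagner, *The birth of the strong components*, arXiv:2009.12127.
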